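\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Exceptional Step-Sizes of Generalised Extra Gradient Methods Applied to Smooth Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A step-size of the generalised extra-gradient (GEG) algorithm is exceptional if a set of initial points of positive measure converges to linearly unstable fixed points. For objectives with $L$-Lipschitz gradient, no step-size below an explicit threshold $\eta^\ast$ is exceptional; for the classical method, $\eta^\ast=(\sqrt5-1)/(2L)$. We show that this threshold is exact and determine what can happen beyond it. For each bounded countable set $E\subset[\eta^\ast,\infty)$, we construct one $C^\infty$ objective on the plane, with $L$-Lipschitz gradient, on which GEG converges to a linearly unstable critical point from \emph{every} initial point and for \emph{every} step-size in $E$. For unbounded $E$, the same holds from a half-plane that depends on the step-size. Conversely, a $C^\infty$ objective has at most countably many exceptional step-sizes. This converse needs no Lipschitz bound and holds for all explicit multi-stage schemes, including explicit Runge--Kutta methods.
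\end{abstract}

\section{Introduction}
Gradient methods for the min-max problem
\begin{equation}\label{eq:minmax}
\min_{x\in\R^n}\;\max_{y\in\R^m}\;f(x,y)
\end{equation}
are often assessed through the stability of their fixed points. Such an analysis is useful because a randomly initialised method is expected to miss the unstable ones. Results of this kind are known for first-order minimisation methods \cite{lee} and for gradient descent ascent and its optimistic variant \cite{dp}.

Farzin, Pun, Braun and Shames \cite{source} study the \emph{Generalised Extra Gradient} algorithm
\begin{equation}\tag{GEG}\label{geg}
\begin{aligned}
\hat x_k&=x_k-(\eta/\tau)\nabla_xf(x_k,y_k),\\
\hat y_k&=y_k+\eta\nabla_yf(x_k,y_k),\\
x_{k+1}&=x_k-\gamma(\eta/\tau)\nabla_xf(\hat x_k,\hat y_k),\\
y_{k+1}&=y_k+\gamma\eta\nabla_yf(\hat x_k,\hat y_k),
\end{aligned}
\end{equation}
with step-size $\eta>0$ and ratios $\gamma,\tau>0$. It contains the extra-gradient (EG) method \cite{korp}, two-timescale EG \cite{chae} and EG+ \cite{diak}. When $\nabla f$ is $L$-Lipschitz, their parameter condition for avoiding unstable fixed points \cite[Lem.~1, Thm.~2]{source} amounts to $\eta<\eta^\ast$, where
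\begin{equation}\label{eq:threshold}
\eta^\ast=\frac{c\min\{1,\tau\}}{L},\qquad c=\frac{\sqrt{1+4/\gamma}-1}{2}.
\end{equation}
Thus $c$ is the positive solution of $\gamma c(1+c)=1$. Avoidance for $\gamma=1$ and $\tau\ge1$ goes back to Chae, Kim and Kim \cite[Sec.~5.4]{chae}. For EG, $\eta^\ast\approx0.618/L$, which is well inside the usual range $\eta<1/L$.

In this paper, we determine how far this guarantee extends for $C^\infty$ objectives with $L$-Lipschitz gradient. Avoidance of linearly unstable fixed points can fail on one objective for all step-sizes in a set $E$ if and only if $E$ is a countable subset of $[\eta^\ast,\infty)$ (Theorem~\ref{th:iff}). For bounded $E$, the failure can be total: the initial points attracted by unstable critical points, a null set for $\eta<\eta^\ast$, fill the whole plane for every $\eta\in E$ (Theorem~\ref{th:example}).

The closest earlier work concerns minimisation. Schaeffer and McCalla \cite[Ex.~2.3]{sm} give an objective on which gradient descent with step-size $1/L$ maps an open set onto the stable manifold of an unstable point; see also \cite[Rem.~6]{mb}. We borrow this collapsing idea. In the positive direction, Mu\c{s}at and Boumal \cite{mb} prove avoidance for gradient descent on $C^2$ functions at almost every step-size. Bolte, Le and Pauwels \cite{blp} show that only finitely many step-sizes are exceptional for definable (e.g., semi-algebraic) iterations that are affine in the step-size, with an invertible linear map at step-size zero.

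In both results, the Jacobian determinant at a given point is a non-zero polynomial in the step-size. For \eqref{geg} this is false, because the Hessian is evaluated at a point that moves with $\eta$. We show instead that the determinant never vanishes to infinite order jointly in the point and the step-size, even when $f$ is not analytic. This gives countability for every explicit multi-stage scheme with a smooth vector field (Theorem~\ref{th:countable}). Table~\ref{tab:results} summarises the comparison.

\begin{table}[t]
\centering\scriptsize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|l|l}
\toprule
Iteration & Regularity & Exceptional step-sizes\\
\midrule
Gradient descent \cite{mb} & $C^2$ & null set\\
Affine in $\eta$ \cite{blp} & $C^1$ definable map & finite\\
GEG \cite{source} & $C^3$, Lipschitz $\nabla f$ & none below $\eta^\ast$\\
\midrule
GEG (Thm.~\ref{th:example}) & $C^\infty$, Lipschitz $\nabla f$ & can contain any countable\\
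 & & subset of $[\eta^\ast,\infty)$\\
Explicit schemes (Thm.~\ref{th:countable}) & $C^\infty$ & countable\\
\bottomrule
\end{tabular}
\caption{Results on exceptional step-sizes}\label{tab:results}
\end{table}

\textit{Outline:} Section~\ref{sec:pre} defines exceptional step-sizes and recalls what is known. Section~\ref{sec:main} contains the auxiliary and main results. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conc} concludes.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the supremum norm and $\rho(\cdot)$ for the spectral radius. Partial derivatives on the plane are written $\phi_u,\phi_t$. Measure means Lebesgue measure, and countable includes finite. The field of fractions of an integral domain $\cO$ is $\operatorname{Frac}\cO$. As in \cite{source}, a saddle point is a local Nash equilibrium of \eqref{eq:minmax}.

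\section{Preliminaries \& Problem Formulation}\label{sec:pre}
Let $d=n+m$, $z=(x,y)$, $F=(\nabla_xf,-\nabla_yf)$ and $\Lambda_\tau=\operatorname{diag}(\tau^{-1}I,I)$. Then \eqref{geg} is the system $z^+=w_\eta(z)$ with
\begin{equation}\label{eq:w}
w_\eta(z)=z-\gamma\eta\Lambda_\tau F\big(z-\eta\Lambda_\tau F(z)\big).
\end{equation}
We denote the Jacobian of $w_\eta$ by $J_\eta$. The constants $\gamma,\tau,L>0$ are fixed throughout.

\begin{definition}\label{def:exc}
A fixed point $z^\ast$ of $w_\eta$ is \emph{linearly unstable} if $\rho(J_\eta(z^\ast))>1$. A step-size $\eta>0$ is \emph{exceptional} if the set of initial points whose orbits converge to a linearly unstable fixed point is not null. The set of exceptional step-sizes of \eqref{eq:w} is denoted by $\cE(f)$.
\end{definition}

\begin{remark}
Theorem~2 of \cite{source} is phrased for equilibria that are unstable in the sense of Lyapunov. The argument of \cite{lee} on which it rests concerns linear instability, and the distinction matters. For $f=x-\sin x-y^2/2$ and all small $\eta$, each equilibrium $(2\pi k,0)$ attracts an open strip on its right and repels points on its left. We therefore work with linear instability.
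\end{remark}

We use the following known criterion and include its short proof.

\begin{proposition}[{\cite[Thm.~2]{mb}}]\label{prop:ae}
Let $w:\R^d\to\R^d$ be $C^1$ with an almost everywhere invertible Jacobian. Then the initial points whose orbits converge to a linearly unstable fixed point form a null set.
\end{proposition}
\begin{proof}
Let $z^\ast$ be linearly unstable, with Jacobian $J$. Split $\R^d=E_+\oplus E_0$ according to the eigenvalues of modulus $>1$ and $\le1$. For small $\varepsilon>0$, choose norms such that $J$ expands $E_+$ by at least $1+4\varepsilon$ and $E_0$ by at most $1+\varepsilon$, and use their maximum on $\R^d$. Let $B$ be a closed ball about $z^\ast$ on which $w-J$ is $\varepsilon$-Lipschitz.

If two points of $B$ differ by $v$ with $\|v_+\|\ge\|v_0\|$, their images differ by $v'$ with $\|v'_+\|\ge(1+3\varepsilon)\|v_+\|\ge\|v'_0\|$. Hence the closed set of points whose orbits stay in $B$ meets each translate of $E_+$ at most once. It is null by Fubini's theorem.

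The interiors of countably many such balls cover all linearly unstable fixed points. So every orbit in question eventually enters one of countably many null sets. Finally, preimages of null sets under $w$ are null, by the inverse function theorem.
\end{proof}

\begin{proposition}[{\cite[Lem.~1, Thm.~2]{source}}]\label{prop:below}
If $f$ is $C^2$ and $\nabla f$ is $L$-Lipschitz, then $\cE(f)\subseteq[\eta^\ast,\infty)$.
\end{proposition}
\begin{proof}
For $\eta<\eta^\ast$ we have $J_\eta=I-\gamma A(I-B)$ with $\|A\|,\|B\|<c$. Thus $\|J_\eta-I\|<\gamma c(1+c)=1$, and Proposition~\ref{prop:ae} applies.
\end{proof}

Our problem is to decide which sets can be contained in $\cE(f)$. The upper bound will hold for the following class of iterations, to which Definition~\ref{def:exc} applies unchanged.

\begin{definition}
An \emph{explicit scheme} is given by constant real $d\times d$ matrices $M_{ij}$, $1\le j\le i\le S$. For a vector field $F:\R^d\to\R^d$, its update is $w_\eta(z)=p_{S+1}$, where
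\begin{equation}\label{eq:scheme}
p_1=z,\qquad p_{i+1}=z+\eta\sum_{j=1}^iM_{ij}F(p_j).
\end{equation}
\end{definition}

The map \eqref{eq:w} has $S=2$, $M_{11}=-\Lambda_\tau$, $M_{21}=0$ and $M_{22}=-\gamma\Lambda_\tau$. Explicit Runge--Kutta methods, repeated extrapolation and alternating updates of the two players are also of this form.

\section{Analysis of exceptional step-sizes}\label{sec:main}
We first prepare two building blocks for the construction and two lemmas on the Jacobian determinant. The main results follow in Section~\ref{sec:results}.

\subsection{Auxiliary results for the construction}
Let $n=m=1$ and $\phi:\R^2\to\R$. If $\tau\le1$, set $(u,t)=(x,y)$ and $f=L\phi(u,t)$. If $\tau>1$, set $(u,t)=(y,x)$ and $f=-L\phi(u,t)$. With
\[
h=\eta L/\min\{1,\tau\},\qquad\kappa=\min\{\tau,1/\tau\},
\]
algorithm \eqref{geg} becomes, in both cases,
\begin{equation}\label{eq:norm}
\begin{aligned}
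\hat u&=u-h\phi_u(u,t),&\hat t&=t+h\kappa\phi_t(u,t),\\
u^+&=u-\gamma h\phi_u(\hat u,\hat t),&t^+&=t+\gamma h\kappa\phi_t(\hat u,\hat t).
\end{aligned}
\end{equation}
The condition $\eta\ge\eta^\ast$ reads $h\ge c$, and $\nabla f$ is $L$-Lipschitz if $\|\nabla^2\phi\|\le1$. We call $(\hat u,\hat t)$ the \emph{predictor} and $\{u=0\}$ the \emph{axis}.

A \emph{module} is a compactly supported $C^\infty$ function $\psi(u,t)$ that is even in $u$ and satisfies $\|\nabla^2\psi\|\le1$. For $\phi=Vt+\psi$ with $V>0$, the axis is invariant under \eqref{eq:norm}. Beyond the support of $\psi$ in the $t$-direction, $u$ stays constant and $t\to\infty$.

The first module collapses a strip onto the axis at one prescribed step-size.

\begin{lemma}\label{lem:collapse}
Let $h_0\ge c$ and $R>0$. For every sufficiently large $V$, there are a module $\psi$ with $|\psi_t|\le V/2$ and a number $a$ with the following property. For $\phi=Vt+\psi$ and $h=h_0$, every orbit starting in $\{|u|\le R,\ t\le a\}$ reaches the axis in finitely many steps.
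\end{lemma}
\begin{proof}
\emph{Construction.} Choose $\theta\in[0.45,0.55]$ with $\gamma\theta$ irrational. Orbits of an irrational rotation are dense. So for each $s_0\in[-2,\gamma-2]$ there are integers $k,i\ge0$ with
\begin{equation}\label{eq:hit}
|s_0+k\gamma\theta-i|<1/20.
\end{equation}
By compactness, we can take $k,i\le N$ for some $N$ independent of $s_0$.

Let $\beta=c/h_0\le1$. Choose a smooth function $\alpha$, supported in $(-1,N+1)$, with $|\alpha|\le\beta$ and
\[
\alpha=\begin{cases}-\beta&\text{on }[i-0.2,\,i+0.2],\\ +\beta&\text{on }[i+0.3,\,i+0.7],\end{cases}\qquad i=0,\dots,N.
\]
Let $\bar u=(1+c)2^NR$. Choose an even, compactly supported smooth function $q$ with $|q''|\le1$ and $q(u)=u^2/2$ for $|u|\le\bar u$.

To see that $q$ exists, take an even smooth $\omega:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $q_1''=\omega$ and $q_1(0)=q_1'(0)=0$. The second derivative of $q_0(u)=q_1(u)\omega(u/K)$ equals $\omega$ on $[-K,K]$ and is $O(1/K)$ elsewhere. For large $K$, take $q(u)=\bar u^2q_0(u/\bar u)$.

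None of these choices depends on $V$. Now set
\[
P=h_0\kappa V/\theta,\qquad\psi(u,t)=\alpha(t/P)\,q(u),\qquad a=-2P.
\]

\emph{Derivative bounds.} Since $\psi_t=O(1/V)$, we have $|\psi_t|\le V/2$ for large $V$. Moreover,
\[
\nabla^2\psi=\begin{bmatrix}\alpha q''&\alpha'q'/P\\ \alpha'q'/P&\alpha''q/P^2\end{bmatrix}.
\]
A non-negative $C^2$ function $g$ on $\R$ satisfies $(g')^2\le2\|g''\|_\infty g$, by Taylor's formula (Glaeser's inequality \cite{glaeser}). Applying this to $1\pm\alpha$ gives $(\alpha')^2\le2\|\alpha''\|_\infty(1-|\alpha|)$.

For large $P$, the diagonal entries of $I\pm\nabla^2\psi$ are therefore at least $1-|\alpha|$ and $1/2$, and the squared off-diagonal entry is at most $(1-|\alpha|)/2$. Both matrices are positive semi-definite. Thus $\|\nabla^2\psi\|\le1$, also in the boundary case $h_0=c$.

\emph{Orbits.} Put $s=t/P$ and $\varepsilon=h_0\kappa P^{-2}\|\alpha'\|_\infty\|q\|_\infty$. Take $V$ so large that $(N\gamma+1)\varepsilon\le1/20$. By \eqref{eq:norm},
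\begin{equation}\label{eq:phase}
|\hat s-s-\theta|\le\varepsilon,\qquad|s^+-s-\gamma\theta|\le\gamma\varepsilon.
\end{equation}
Since $|q'(u)|\le|u|$ and $h_0|\alpha|\le c$, we also have
\begin{equation}\label{eq:growth}
\begin{aligned}
|\hat u|&\le(1+c)|u|,\\
|u^+|&\le|u|+\gamma c(1+c)|u|=2|u|.
\end{aligned}
\end{equation}

While $s\le-2$, neither the iterate nor its predictor meets the support of $\psi$. So $u$ is constant and $s$ advances by $\gamma\theta$. After relabelling, we may assume $s_0\in[-2,\gamma-2]$ and $|u_0|\le R$.

Take $k,i\le N$ as in \eqref{eq:hit}. By \eqref{eq:phase}, $|s_k-i|\le0.1$ and $\hat s_k-i\in[0.3,0.7]$. Hence $\alpha(s_k)=-\beta$ and $\alpha(\hat s_k)=\beta$. By \eqref{eq:growth}, $|u_k|,|\hat u_k|\le\bar u$. Therefore
\[
\hat u_k=(1+c)u_k,\qquad u_{k+1}=u_k-\gamma c(1+c)u_k=0.\qedhere
\]
\end{proof}

The second module stops the orbits that arrive along the axis and lets all orbits off the axis pass.

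\begin{lemma}\label{lem:trap}
Let $V,\bar h>0$. There is a module $\psi$ such that $\phi=Vt+\psi$ has finitely many critical points. They are non-degenerate, satisfy $\phi_{uu}<0$, and are linearly unstable for every $h>0$. Moreover, for $0<h\le\bar h$:
\begin{enumerate}
\item[(a)] every orbit converges to a critical point or has $t_k\to\infty$;
\item[(b)] all orbits that start on the axis, with $t$ below the support of $\psi$, converge to the same critical point.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi(u)=\exp(1-1/(1-u^2))$ for $|u|<1$, and $\chi(u)=0$ otherwise. Then $\chi(0)=1$, $\chi''(0)=-2$, and $u\chi'(u)<0$ for $0<|u|<1$. By Sard's theorem, there is $A>0$ such that $1+A\chi'$ has zeros and all of them are simple. They lie in $(0,1)$ and are finite in number. Set
\[
\psi(u,t)=AV\ell\,\chi(u/\ell)\,\chi(t/\ell).
\]
As $\nabla^2\psi=O(1/\ell)$, we can choose $\ell$ such that $\|\nabla^2\psi\|\le1$ and $\bar h\|\nabla^2\psi\|_\infty<\min\{1,c\}$. We have $u\psi_u\le0$ everywhere, and
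\begin{equation}\label{eq:implies}
u\ne0\ \text{ and }\ \psi_u=0\quad\Longrightarrow\quad\psi_t=0.
\end{equation}

\emph{Critical points.} By \eqref{eq:implies}, the critical points lie on the axis, at the zeros of $e(t)=V(1+A\chi'(t/\ell))$. There the Hessian is $\operatorname{diag}(-\mu,e'(t))$, with $\mu=2AV\chi(t/\ell)/\ell>0$ and $e'(t)\ne0$. The Jacobian of \eqref{eq:norm} has the eigenvalue $1+\gamma h\mu(1+h\mu)>1$.

\emph{Orbits off the axis.} By symmetry, let $u_0>0$. Then $\hat u_k\ge u_k$ and $u_{k+1}\ge u_k$. The increments of $u_k$ are bounded and vanish once $u_k\ge\ell$. So $u_k$ converges, which gives $\psi_u(\hat u_k,\hat t_k)\to0$.

Since $\hat u_k\ge u_0$ and $\psi$ has compact support, \eqref{eq:implies} yields $\psi_t(\hat u_k,\hat t_k)\to0$. Thus $t_{k+1}-t_k\to\gamma h\kappa V>0$, and $t_k\to\infty$.

\emph{Orbits on the axis.} Here $t^+=t+\gamma h\kappa\,e(t+h\kappa e(t))$. Let $\lambda=h\kappa\|e'\|_\infty<\min\{1,c\}$. The map $t\mapsto t^+$ is strictly increasing because $\gamma\lambda(1+\lambda)<1$. Also,
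\[
|e(t+h\kappa e(t))-e(t)|\le\lambda|e(t)|,
\]
so $t^+-t$ has the sign of $e(t)$. Orbits are therefore monotone and do not cross zeros of $e$. Since $e=V$ for $|t|\ge\ell$, each orbit converges to a zero of $e$ or tends to $+\infty$. Those starting at $t\le-\ell$ converge to the smallest zero.
\end{proof}

\subsection{Auxiliary results on the Jacobian determinant}
For an explicit scheme, let $D(z,\eta)=\det J_\eta(z)$. Then $D(z,0)=1$, so for analytic $F$ the function $D$ cannot vanish to infinite order anywhere. For smooth $F$, the Taylor series of $D$ at $(z_0,\eta_0)$ need not converge and cannot be continued to $\eta=0$. We replace continuation by an algebraic argument: the series lies in $1+\eta\cO$ for a ring $\cO$ in which $\eta$ is not invertible. The tools, Wronskian-type elimination and the Taylor homomorphism, are classical in differential algebra \cite{kolchin}.

Let $\Bbbk$ be a field containing $\R$. Let $\mathcal A=\Bbbk[[\xi_1,\dots,\xi_d,\epsilon]]$ be the ring of formal power series, and let $\mathcal F=\operatorname{Frac}\mathcal A$. Fix $\eta_0\in\Bbbk$, and write $\eta=\eta_0+\epsilon$, $\partial_j=\partial/\partial\xi_j$ and $\partial_\eta=\partial/\partial\epsilon$. We denote the constant term of $p\in\mathcal A^d$ by $p(0)$.

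Call a subring $\cO\subseteq\mathcal F$ \emph{admissible} if
\begin{itemize}
\item it contains $\Bbbk$ and $\eta$, but not $1/\eta$;
\item it is closed under $\partial_1,\dots,\partial_d,\partial_\eta$;
\item each non-zero element is $\eta^k$ times a unit of $\cO$, for some $k\ge0$.
\end{itemize}
For example, the ring $\cO_0$ of rational functions of $\eta$ over $\Bbbk$ with no pole at $\eta=0$ is admissible.

\begin{lemma}\label{lem:extend}
Let $\cO$ be admissible, $v\in(\cO\cap\mathcal A)^d$ and $p=\xi+\eta v$. Then $\det(\partial p/\partial\xi)\ne0$. Moreover, there is an admissible ring $\cO'\supseteq\cO$ that contains $a(p-p(0))$ for every $a\in\Bbbk[[\xi_1,\dots,\xi_d]]$.
\end{lemma}
\begin{proof}
Let $\Pi=\partial p/\partial\xi=I+\eta\,\partial v/\partial\xi$. Its determinant lies in $1+\eta\cO$. It is not a multiple of $\eta$ in $\cO$, so it is a unit of $\cO$ and, in particular, non-zero.

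Define the derivations
\[
Z_i=\sum_j(\Pi^{-1})_{ji}\partial_j,\qquad Y=\partial_\eta-\sum_i(\partial_\eta p_i)Z_i.
\]
They are the partial derivatives in the coordinates $(p,\eta)$:
\[
Z_ip_l=\delta_{il},\quad Z_i\eta=0,\quad Yp_l=0,\quad Y\eta=1.
\]
The families $(Z_1,\dots,Z_d,Y)$ and $(\partial_1,\dots,\partial_d,\partial_\eta)$ are $\cO$-linear combinations of each other. A commutator of two members of the first family is an $\mathcal F$-linear combination of that family and annihilates $p$ and $\eta$. Hence it is zero.

Let $C=\{a\in\mathcal F:Ya=0\}$. This is a field, and it is closed under every $Z_i$. By the chain rule, it contains all the series $a(p-p(0))$. Let $\cR$ be the ring of finite sums $\sum_ja_jb_j$ with $a_j\in C$ and $b_j\in\cO$. It is closed under $Y$ and the $Z_i$.

\emph{Step 1: $\eta$ is not invertible in $\cR$.} We show by induction on $N$ that if $g\in\operatorname{Frac}\cO$ equals $\sum_{j=1}^Na_jb_j$, then $g\in\cO$. The case $N=0$ is clear.

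We may assume that all $b_j$ are non-zero and that $b_1$ contains the lowest power of $\eta$. Then $b_j/b_1\in\cO$ and
\[
Y(g/b_1)=\sum_{j\ge2}a_j\,Y(b_j/b_1).
\]
By induction, $Y(g/b_1)\in\cO$. If $g/b_1=\eta^{-k}e$ with $k\ge1$ and $e$ a unit of $\cO$, then
\[
Y(g/b_1)=\eta^{-k-1}(-ke+\eta Ye)\notin\cO,
\]
a contradiction. So $g/b_1\in\cO$, and thus $g\in\cO$. Taking $g=1/\eta$ shows that $1/\eta\notin\cR$.

\emph{Step 2: a non-zero ideal $\mathcal I$ of $\cR$ that is closed under $Y$ equals $\cR$.} Choose $0\ne g=\sum_{j=1}^Na_jb_j\in\mathcal I$ with $N$ minimal. The element
\[
b_1Yg-gYb_1=\sum_{j\ge2}a_j(b_1Yb_j-b_jYb_1)
\]
of $\mathcal I$ has fewer terms, so it vanishes. Hence $g/b_1\in C\setminus\{0\}$, and $b_1\in\mathcal I$. It follows that $\eta^k\in\mathcal I$ for some $k$, and then $k!=Y^k\eta^k\in\mathcal I$.

\emph{Step 3: construction of $\cO'$.} By Step 1, $\eta$ lies in a maximal ideal $\mathfrak m$ of $\cR$. Let $\Bbbk'=\cR/\mathfrak m$, and denote residue classes by a bar. With new variables $X=(X_1,\dots,X_d)$ and $T$, define
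\[
\Theta(g)=\sum_{\nu\in\mathbb N^d,\ k\ge0}\frac{\overline{Z^\nu Y^kg}}{\nu!\,k!}\,X^\nu T^k\ \in\ \Bbbk'[[X,T]].
\]
By the Leibniz rule, $\Theta$ is a ring homomorphism. It satisfies
\begin{equation}\label{eq:intertwine}
\Theta Y=\partial_T\Theta,\qquad\Theta Z_i=\partial_{X_i}\Theta,\qquad\Theta(\eta)=T.
\end{equation}
Its kernel is a proper ideal closed under $Y$, so it is zero by Step 2.

Put $\mathbb K=\operatorname{Frac}\Bbbk'[[X]]$. Then $\Theta$ extends to an embedding of $\operatorname{Frac}\cR$ into the field $\mathbb K((T))$ of Laurent series. By the quotient rule, \eqref{eq:intertwine} still holds. Let
\[
\cO'=\Theta^{-1}\big(\mathbb K[[T]]\big)\supseteq\cR.
\]
Then $1/\eta\notin\cO'$. An element whose image has order $k$ in $T$ is $\eta^k$ times a unit of $\cO'$. By \eqref{eq:intertwine}, $\cO'$ is closed under $Y$ and the $Z_i$, and hence under $\partial_1,\dots,\partial_d,\partial_\eta$. So $\cO'$ is admissible.
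\end{proof}

\begin{lemma}\label{lem:flat}
For each explicit scheme there is an integer $r$ with the following property. For every $F\in C^{r+1}(\R^d,\R^d)$ and every $(z_0,\eta_0)\in\R^d\times\R$, the Taylor polynomial of order $r$ of $D$ at $(z_0,\eta_0)$ is non-zero.
\end{lemma}
\begin{proof}
For arbitrary $F_1,\dots,F_S\in\Bbbk[[\xi]]^d$, consider the formal version of \eqref{eq:scheme},
\[
p_1=\xi,\qquad p_{i+1}=\xi+\eta\sum_{j\le i}M_{ij}F_j\big(p_j-p_j(0)\big),
\]
and let $\widehat D=\det(\partial p_{S+1}/\partial\xi)$. Start from $\cO_0$ and apply Lemma~\ref{lem:extend} to $p_1,\dots,p_{S+1}$ in turn. The application to $p_i$ adjoins the components of $F_i(p_i-p_i(0))$, so the hypothesis holds for $p_{i+1}$. The last application gives $\widehat D\ne0$. This is true for every field $\Bbbk\supseteq\R$ and all choices of $\eta_0$ and $F_j$.

Each coefficient of $\widehat D$ is a real polynomial in $\eta_0$ and finitely many coefficients of the $F_j$. Regard the latter quantities, together with $\eta_0$, as indeterminates. If these polynomials generated a proper ideal, the quotient by a maximal ideal containing it would be a field $\Bbbk\supseteq\R$ over which $\widehat D=0$. Hence finitely many of them generate the unit ideal. So there is $r$ such that the coefficients of order at most $r$ never vanish simultaneously.

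Finally, let $F\in C^{r+1}$. Take $F_j$ to be the Taylor polynomial of order $r+1$ of $F$ at the stage $p_j(z_0,\eta_0)$ of \eqref{eq:scheme}. By the chain rule, $\widehat D$ agrees up to order $r$ with the Taylor expansion of $D(z_0+\xi,\eta_0+\epsilon)$.
\end{proof}

\subsection{Main results}\label{sec:results}
We first show that every countable set at or above the threshold can be made exceptional.

\begin{theorem}\label{th:example}
Let $E\subset[\eta^\ast,\infty)$ be non-empty and countable. There is $f\in C^\infty(\R^2)$ with $L$-Lipschitz gradient whose critical points are non-degenerate, are not saddle points, and are linearly unstable for every step-size. Moreover, for every $\eta\in E$:
\begin{enumerate}
\item[(i)] some critical point attracts a non-empty open set;
\item[(ii)] every orbit of \eqref{geg} starting in a certain half-plane, which depends on $\eta$, converges to a critical point;
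\item[(iii)] if $E$ is bounded, every orbit in $\R^2$ converges to a critical point.
\end{enumerate}
\end{theorem}
\begin{proof}
We work with \eqref{eq:norm}. Let $h_1,h_2,\dots$ list the normalised elements of $E$, each infinitely often. Choose a non-decreasing sequence $\bar h_i\ge\max\{h_1,\dots,h_i\}$, and take it constant if $E$ is bounded.

\emph{Construction.} We choose speeds $V_1\le V_2\le\cdots$ and modules $\psi_i$ inductively. Once $\psi_i$ is chosen, we fix a box $(-W_i,W_i)\times(a_i,a_i')$ containing its support and set
\[
G_i=V_i+\max_{l\le i}\|\nabla\psi_l\|_\infty,\qquad\Delta_i=(1+\gamma)\bar h_iG_i.
\]
\begin{itemize}
\item For $i=2j-1$, apply Lemma~\ref{lem:collapse} with $h_0=h_j$ and
\[
R=R_i=i+\max_{l<i}(W_l+2\Delta_l),
\]
where $R_1=1$. Take $V_i$ at least as large as the previous speeds, and take $a_i\le a$.
\item For $i=2j$, apply Lemma~\ref{lem:trap} with $V_i=V_{i-1}$ and $\bar h=\bar h_i$.
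\end{itemize}
Translate the modules and their boxes in $t$ so that the intervals $I_i=[a_i-3\Delta_i,\,a_i'+\Delta_i]$ appear in increasing order, with a distance of at least $2(V_{i+1}-V_i)+1$ between $I_i$ and $I_{i+1}$. Choose a smooth $g$ with $0\le g''\le1$, $g'=V_i$ on $I_i$, and $g'=V_1$ to the left of $I_1$. Define
\[
\phi(u,t)=g(t)+\sum_{i\ge1}\psi_i(u,t).
\]
The sum is locally finite, and $\|\nabla^2\phi\|\le1$. For $t\in I_i$, the gradient of $\phi$ equals that of the \emph{$i$th model} $V_it+\psi_i$. The only critical points are those of the even models. They have the stated properties by Lemma~\ref{lem:trap}; they are not saddle points because $\phi_{uu}<0$ and $u$ minimises $\phi$.

\emph{Passage through one module.} Put $a_0'=-\infty$, and partition the plane into the regions
\[
\begin{aligned}
\Gamma_i&=\{a_{i-1}'\le t<a_i-3\Delta_i\},\\
\Omega_i&=\{a_i-3\Delta_i\le t<a_i'\}.
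\end{aligned}
\]
Let $h\le\bar h_i$. We have $\|\nabla\phi\|\le G_i$ for $t\le a_i'+\Delta_i$. So, from a point with $t\le a_i'$, both the predictor and the next iterate are within distance $\Delta_i$.

In $\Gamma_i$, neither the iterate nor its predictor meets a support. Thus $u$ is constant and $t$ increases by at least $\gamma h\kappa V_1$ per step. The orbit enters $\Omega_i$ at a point with $t<a_i$.

In $\Omega_i$, if $t\le a_i-\Delta_i$, then $\hat t$ and $t^+$ exceed $t$. Otherwise both are at least $a_i-2\Delta_i$. In either case $\hat t\in I_i$, so the step is a step of the $i$th model, and the next iterate lies in $\Omega_i\cup\Gamma_{i+1}$.

An orbit that stays in $\Omega_i$ for ever is thus an orbit of the $i$th model with bounded $t$. This is impossible for odd $i$, where $\phi_t\ge V_i/2$. For even $i$, it converges to a critical point by Lemma~\ref{lem:trap}(a).

Finally, $u$ changes in $\Omega_i$ only if the predictor lies in the support of $\psi_i$. In that case
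\begin{equation}\label{eq:width}
|u^+|\le W_i+2\Delta_i.
\end{equation}

\emph{Proof of (i).} Let $h=h_j$ and $i=2j-1$, and start in $\Gamma_i\cap\{|u|\le R_i\}$. The orbit enters $\Omega_i$ with $t<a_i$ and $|u|\le R_i$. By Lemma~\ref{lem:collapse}, the corresponding model orbit reaches the axis. Since its coordinate $u$ is constant once $t\ge a_i'$, it is on the axis when it leaves $\Omega_i$.

The orbit then crosses $\Gamma_{i+1}$ along the axis and enters $\Omega_{i+1}$ with $t<a_{i+1}$. By Lemma~\ref{lem:trap}(b), the orbit of model $i+1$ converges to a critical point that does not depend on the initial point. In particular, it never leaves $\Omega_{i+1}$, so it coincides with the true orbit. This proves (i).

\emph{Proof of (ii) and (iii).} Let $h$ correspond to an element of $E$, and choose $i_0$ with $h\le\bar h_{i_0}$. If $E$ is bounded, take $i_0=1$. Consider an orbit starting in $\{t\ge a_{i_0-1}'\}$, which is the whole plane when $i_0=1$.

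If the orbit stays in some $\Omega_i$, it converges to a critical point. Otherwise it visits $\Gamma_i$ for all large $i$. By \eqref{eq:width}, it has $|u|\le R_i$ there once $i\ge|u_0|$. Choose such an $i=2j-1$ with $h_j=h$. The proof of (i) shows that the orbit stays in $\Omega_{i+1}$, a contradiction.
\end{proof}

The next theorem shows that countability cannot be dropped.

\begin{theorem}\label{th:countable}
For each explicit scheme there is an integer $r$, depending only on $d$ and the matrices $M_{ij}$, with the following property. If $F\in C^{r+1}(\R^d,\R^d)$, in particular if $F$ is $C^\infty$, then $J_\eta$ is almost everywhere invertible for all but countably many $\eta$. Hence at most countably many step-sizes are exceptional.
\end{theorem}
\begin{proof}
Take $r$ from Lemma~\ref{lem:flat}. Fix a closed ball $B\subset\R^d$ and $\delta>0$, and let $N_\eta=\{z\in B:D(z,\eta)=0\}$. We claim that the step-sizes for which $N_\eta$ has measure at least $\delta$ have no accumulation point in $\R$.

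Suppose that distinct such step-sizes $\eta_k$ converge to $\eta_0$. The set $A$ of points lying in infinitely many $N_{\eta_k}$ has measure at least $\delta$. For $z\in A$, the zeros of $D(z,\cdot)$ accumulate at $\eta_0$. Rolle's theorem gives
\[
\partial_\eta^jD(z,\eta_0)=0\qquad(z\in A,\ 0\le j\le r).
\]
A $C^1$ function that vanishes on a measurable set has zero gradient at its density points, and so almost everywhere on it. Applying this repeatedly, we get $\partial_z^\nu\partial_\eta^jD(z,\eta_0)=0$ for all $|\nu|+j\le r$ and almost every $z\in A$. This contradicts Lemma~\ref{lem:flat} and proves the claim.

A subset of $\R$ without accumulation points is countable. Taking the union over balls of integer radius about the origin and over $\delta=1,\frac12,\frac13,\dots$ proves the first assertion. The second follows from Proposition~\ref{prop:ae}.
\end{proof}

Combining the two theorems answers the question of Section~\ref{sec:pre}.

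\begin{theorem}\label{th:iff}
Let $n,m\ge1$, $\gamma,\tau,L>0$ and $E\subset(0,\infty)$. There is $f\in C^\infty(\R^{n+m})$ with $L$-Lipschitz gradient and $E\subseteq\cE(f)$ if and only if $E$ is a countable subset of $[\eta^\ast,\infty)$.
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:below} and Theorem~\ref{th:countable}. For sufficiency, we may assume $E\ne\emptyset$. Take the function of Theorem~\ref{th:example} in the variables $(x_1,y_1)$, and let $f$ be independent of the other variables.
\end{proof}

\begin{remark}
For $\gamma\le1$, \cite[Thm.~4]{source} shows that saddle points with invertible Hessian are asymptotically stable when $\eta<\min\{1,\tau\}/L$. We have $c<1$ exactly when $\gamma>1/2$. So, for $\gamma\in(1/2,1]$, this stability range contains step-sizes at which avoidance fails. On the other hand, Theorem~\ref{th:countable} restores avoidance with probability one for any $C^\infty$ objective. It suffices to draw $\eta$ once from a distribution without atoms, and to draw the initial point independently from a density.
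\end{remark}

\begin{remark}
Infinitely many exceptional step-sizes cannot occur for a real-analytic $f$ with a critical point $z^\ast$. Indeed, if $\eta$ is exceptional, then $D(\cdot,\eta)$ vanishes on a set of positive measure, and hence identically. But $D(z^\ast,\eta)$ is a polynomial in $\eta$ of degree at most $2d$ with $D(z^\ast,0)=1$. So $\cE(f)$ has at most $2d$ elements.
\end{remark}

\section{Illustrative examples}\label{sec:ex}
\subsection{Classical EG at rational step-sizes}
Let $\gamma=\tau=L=1$, so that $\eta^\ast=c=(\sqrt5-1)/2$, and let $E=\mathbb Q\cap[c,1]$. Theorem~\ref{th:example} gives a single smooth objective on which EG converges to a linearly unstable critical point from every initial point, for every rational step-size in $[c,1]$. For all but countably many real step-sizes, almost no orbit on the same objective does so.

At $\eta=5/8$, for instance, Lemma~\ref{lem:collapse} uses the curvatures $\pm8c/5\approx\pm0.989$. The negative curvature at the iterate multiplies $u$ by the golden ratio $1+c$. The positive curvature at the predictor then subtracts $c(1+c)u=u$.

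\subsection{A point that is singular for an interval of step-sizes}
Let $\gamma=\tau=1$ and $f(x,y)=g(x)-y^2/2$. Take a smooth $g$ with $g'(0)=-1$, $g''(0)=0$ and $g''(x)=1/x$ on $[1,2]$. At $x=0$ the predictor is $\hat x=\eta$, and
\[
\frac{\partial x^+}{\partial x}=1-\eta\,g''(\eta)=0\qquad\text{for all }\eta\in[1,2].
\]
The Jacobian at the origin is thus singular for a whole interval of step-sizes. This is why the pointwise root counting used for gradient descent does not apply. Lemma~\ref{lem:flat} shows that the derivatives in $z$ always reveal the missing non-degeneracy.

\section{Conclusions and Future Works}\label{sec:conc}
We showed that the step-size condition of \cite{source} for avoiding linearly unstable fixed points cannot be relaxed, even to include its endpoint. For $C^\infty$ objectives with $L$-Lipschitz gradient, the sets of step-sizes that can be simultaneously exceptional are exactly the countable subsets of $[\eta^\ast,\infty)$. On a bounded such set, avoidance can fail from every initial point. The countability bound holds for all explicit schemes with smooth vector fields.

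Two questions remain open. First, the order of smoothness in Theorem~\ref{th:countable} is finite but not explicit, and we do not know whether countability holds for all $C^3$ objectives, the class considered in \cite{source}. Second, Theorem~\ref{th:example} gives $E\subseteq\cE(f)$, and we have not determined whether equality can always be arranged.

\begin{thebibliography}{11}
\bibitem{lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Mathematical Programming}, vol.~176, pp.~311--337, 2019.

\bibitem{dp}
C.~Daskalakis and I.~Panageas, ``The limit points of (optimistic) gradient descent in min-max optimization,'' \emph{Advances in Neural Information Processing Systems}, vol.~31, 2018.

\bibitem{source}
A.~A. Farzin, Y.-M. Pun, P.~Braun, and I.~Shames, ``Properties of fixed points of generalised extra gradient methods applied to min-max problems,'' arXiv:2504.03069, 2025.

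\bibitem{korp}
G.~M. Korpelevich, ``Extragradient method for finding saddle points and other problems,'' \emph{Matekon}, vol.~13, no.~4, pp.~35--49, 1977.

\bibitem{chae}
J.~Chae, K.~Kim, and D.~Kim, ``Two-timescale extragradient for finding local minimax points,'' in \emph{International Conference on Learning Representations}, 2024.

\bibitem{diak}
J.~Diakonikolas, C.~Daskalakis, and M.~I. Jordan, ``Efficient methods for structured nonconvex-nonconcave min-max optimization,'' in \emph{International Conference on Artificial Intelligence and Statistics}, pp.~2746--2754, 2021.

\bibitem{sm}
H.~Schaeffer and S.~G. McCalla, ``Extending the step-size restriction for gradient descent to avoid strict saddle points,'' arXiv:1908.01753, 2019.

\bibitem{mb}
A.-A. Mu\c{s}at and N.~Boumal, ``Gradient descent avoids strict saddles with a simple line-search method too,'' arXiv:2507.13804, version of September 2026.

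\bibitem{blp}
J.~Bolte, Q.-T. Le, and E.~Pauwels, ``Convergence of optimizers implies eigenvalue filtering at equilibrium,'' \emph{Transactions on Machine Learning Research}, 2026; arXiv:2510.09034.

\bibitem{glaeser}
G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Annales de l'Institut Fourier}, vol.~13, no.~2, pp.~203--210, 1963.

\bibitem{kolchin}
E.~R. Kolchin, \emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.
\end{thebibliography}

\end{document}
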